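# Greedy Subtrees with Few Leaves: A Proof through Strand Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding a subtree of maximum cost with at most $k\geq 2$ leaves in a finite tree with nonnegative costs on its vertices and edges. For positive costs on either vertices or edges, Vandaele, Saeys and De Bie (2020) showed that it is solved by starting from a longest path and repeatedly attaching a farthest leaf. For edge costs, this goes back to Steel (2005) and to Pardi and Goldman (2005). We give a direct proof. Any competing subtree is the union of its *strands*, the paths from its top vertex to its leaves. We number the strands so that the first two form a path and each later one adds no more than the corresponding greedy step. Summing gives the theorem. The proof needs no exchange lemma, pigeonhole argument, or induction over optimal solutions, and it treats vertex and edge costs together.

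**Keywords:** greedy algorithm, trees, constrained leaves optimal subforest, phylogenetic diversity

## 1. Introduction

*Motivation.* Vandaele et al. (2020) summarize a graph by a *backbone*, a heavy subgraph with few leaves inside a suitable spanning forest. They call the selection of this subgraph the *Constrained Leaves Optimal subForest* problem (CLOF). Their method rests on their Theorem 17, which states that a greedy algorithm solves CLOF exactly in a tree.

The most direct way to justify a greedy algorithm is to assemble an arbitrary competitor piece by piece, and to observe that each piece is part of an option the algorithm had at that step. We show that this works for CLOF, provided the pieces are taken in the right order.

*Example.* Consider the tree with the following edge costs.

| edge | $ru$ | $uv$ | $va$ | $vd$ | $uw$ | $wb$ | $wc$ |
|---|---|---|---|---|---|---|---|
| cost | 5 | 2 | 5 | 3 | 1 | 3 | 2 |

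For $k=4$, the algorithm takes the path from $r$ to $a$, then attaches $b$, and then $d$. It collects $12+4+3$.

Let $S$ be the subtree with leaves $a,b,c,d$. Assembled in the order $b,c,a,d$, its cost is $5+8+3$, and a termwise comparison fails. We can instead assemble $S$ so that it always covers what the algorithm has so far taken from $S$. The order $a,c,b,d$ does this and gives $10+3+3$. Now no term exceeds its greedy counterpart.

### 1.1 Contributions

- We give a short, self-contained proof of Theorem 17 of Vandaele et al. (2020). It holds for every finite tree with at least one edge, every $k\geq2$, and every way of breaking ties. It allows nonnegative costs on vertices and edges simultaneously (Theorem 2).
- The same proof shows that if every choice is within a factor $\alpha$ of the best available one, then the output is within a factor $\alpha$ of the optimum (Corollary 4).
- For completeness, we derive by a standard recursion a polynomial-time solution for forests, where at most one subtree, with at least one edge, is selected per component (Corollary 5).

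### 1.2 Related Work

The theorem is known, and our contribution is its proof. We first discuss the existing proofs, and then the earlier ideas that ours uses. The accounts of the arguments of Steel, of Pardi and Goldman, and of Grinberg and Petrov are given from recollection. None of our proofs depends on a cited result.

#### 1.2.1 Existing Proofs

*Induction and contradiction.* Vandaele et al. (2020) use induction on $k$. If some tree beats the greedy one, then all its terminal branches are longer than the last greedy path. They refute this in two cases, one through auxiliary paths and the other through an injection of $k$ leaves into $k-1$ leaves. They then adapt the argument to vertex costs.

*Exchange.* For edge costs, the cost $\mathrm{PD}(A)$ of the subtree spanned by a set $A$ of leaves is the *phylogenetic diversity* of Faith (1992). Steel (2005) and Pardi and Goldman (2005) independently proved that it can be maximized greedily. Theirs are the simplest earlier proofs we know.

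In Steel's formulation, one first shows that for leaf sets with $2\leq|A|<|B|$, some $x\in B\setminus A$ satisfies

$$\mathrm{PD}(A\cup\{x\})+\mathrm{PD}(B\setminus\{x\})\geq \mathrm{PD}(A)+\mathrm{PD}(B).$$

The leaf $x$ is found by a counting argument, which produces a terminal branch of the larger tree that lies outside the smaller one. The inequality is then applied to optimal sets of consecutive sizes, and the theorem follows by induction.

*Greedoids and networks.* Moulton et al. (2007) showed that in the rooted setting the optimal sets form a strong greedoid. Grinberg and Liber (2026) extend this to concave phylogenetic functions and represent the greedoid by a matrix. Schestag and Weller (2026) use an exchange lemma and residual instances to prove greedy optimality on a class of ultrametric level-1 networks. These works aim at more structure or more general inputs than we consider.

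#### 1.2.2 Ideas Used in Our Proof

*Ordering the competitor.* Listing a competing solution in an order dictated by the greedy run is an established technique. The closest instance we know is due to Grinberg and Petrov (2021). They maximize sums of pairwise distances in ultrametric spaces, and match each greedy point to a nearest unused point of the competitor.

*Overlap with a root path.* A folklore swap argument handles subtrees that must contain a prescribed root. It replaces, by the greedy path, the competitor's root path that overlaps it most. The fact behind that swap is our observation $(\ast)$ in Appendix A. To apply the swap to the unrooted problem, one needs a further step, such as proving that some optimal subtree contains an end of the chosen longest path.

We use this fact to order the competitor, which we never modify. We also start its paths at its own top vertex, so that it need not contain the root, and the further step disappears. We have not seen this combination elsewhere.

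## 2. Methods

Section 2.1 defines the problem. Section 2.2 states the main theorem and the idea of its proof, and Section 2.3 treats forests.

### 2.1 Subtrees with a Constrained Number of Leaves

All graphs are finite. A *leaf* is a vertex of degree one, and a path may consist of a single vertex. We identify a subgraph with the set of its vertices and edges. Unions, intersections and differences refer to these sets.

**Definition 1** *(CLOF in trees). Let $T=(V,E)$ be a tree with at least one edge, and let $f:V\cup E\to\mathbb R_{\geq0}$. The* cost *of $X\subseteq V\cup E$ is $f(X):=\sum_{x\in X}f(x)$. Given an integer $k\geq2$, the problem is to find a subtree of maximum cost among the subtrees of $T$ with at most $k$ leaves.*

The two variants of Vandaele et al. (2020) are obtained by letting $f$ vanish on all vertices or on all edges.

### 2.2 Solving CLOF in Tree Graphs

**Theorem 2** *(The greedy algorithm is exact). Let $T$, $f$ and $k$ be as in Definition 1. However ties are broken, the following algorithm returns a subtree of maximum cost among those with at most $k$ leaves.*

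1. *Start with a path $G$ of maximum cost between two leaves of $T$.*
2. *As long as $G\neq T$ and $G$ has fewer than $k$ leaves, consider the paths $P$ that join a leaf of $T$ outside $G$ to $G$. Choose one that maximizes $f(P\setminus G)$, and replace $G$ by $G\cup P$.*

**Proof** See Appendix A. ■

The idea is to root $T$ at an end of the first path, so that all greedy paths run downward. A downward path meets a competitor $S$ within a single strand. Hence one strand per step suffices to cover everything the algorithm has taken from $S$. Whatever the next strand adds is then still available to the algorithm, and so is worth at most its next gain.

**Remark 3** *The attachment vertex of $P$ already belongs to $G$ and is not counted in Step 2. This is also the convention in the proof of Vandaele et al. (2020), and it is necessary. Take a path $a,u,v,b$ with vertex costs $5,10,1,5$, and attach a leaf of cost $1$ to $u$ and a leaf of cost $2$ to $v$. For $k=3$, counting the attachment vertex would lead to a tree of cost $22$, whereas the optimum is $23$.*

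The comparison in the proof is termwise, so it also applies to inexact choices.

**Corollary 4** *Let $T$, $f$ and $k$ be as in Definition 1, and let $0<\alpha\leq1$. If each choice in Steps 1 and 2 attains at least $\alpha$ times the maximum available at that step, then the output has at least $\alpha$ times the optimal cost.*

**Proof** See Appendix A. ■

### 2.3 Solving CLOF in Forest Graphs

In a forest, it remains to divide the $k$ leaves among the components. Algorithm 4 of Vandaele et al. (2020) enumerates all divisions. The usual knapsack recursion avoids this enumeration.

**Corollary 5** *Let $F$ be a forest with $n$ vertices, $\beta$ components, and nonnegative costs on its vertices and edges, and let $2\leq k\leq n$. Consider the subforests with at most $k$ leaves that meet each component either in nothing or in one subtree with at least one edge. One of maximum cost can be found with $\mathcal O(kn+\beta k^2)$ arithmetic operations and comparisons.*

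**Proof** See Appendix A. ■

## 3. Discussion and Conclusion

The proof of Theorem 2 uses one fact about trees: a descending path meets a subtree within one strand. The rest is a numbering and a telescoping sum. The numbering depends only on the positions of the greedy paths, which is why vertex costs, zero costs and ties need no separate treatment.

The exchange proof is also short, and it yields an exchange inequality that ours does not. What we remove is both of its stages. We do not identify terminal branches or count them to find one that avoids the greedy tree. Nor do we use the optimality of the greedy tree with $j$ leaves to obtain it for $j+1$ leaves. The greedy rule is applied directly to the pieces of one fixed, arbitrary competitor.

## 4. Further Work

*Other objectives.* We have treated only additive costs. It would be interesting to find an equally direct ordering for the concave objectives of Grinberg and Liber (2026), where the number of selected leaves below each edge matters.

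*Networks.* In a network, two descending paths can separate and meet again, so $(\ast)$ can fail. We do not know whether a substitute exists for the networks of Schestag and Weller (2026).

## Appendix A. Theorems and Proofs

**Proof of Theorem 2**

*The greedy rule.* The leaves of $G$ are always leaves of $T$, so no path is attached at one of them, and each iteration adds exactly one leaf. The output therefore has at most $k$ leaves. If it equals $T$, it is optimal. Otherwise the algorithm builds trees $G_2\subset\dots\subset G_k$, where $G_j$ has $j$ leaves.

Root $T$ at an end of $G_2$, and call a path *descending* if it is part of a path from the root to a leaf. Put $P_2:=G_2$, and for $j\geq3$ let $P_j$ be the path from the root to the new leaf of $G_j$. Then $G_j=P_2\cup\dots\cup P_j$. Prolonging a path to leaves of $T$ cannot lower its cost or its gain, so Steps 1 and 2 give

$$
\begin{aligned}
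f(Q)&\leq f(G_2) &&\text{for every path } Q,\\
f(Q\setminus G_{j-1})&\leq f(G_j)-f(G_{j-1}) &&\text{for every descending path } Q \text{ and } 3\leq j\leq k.
\end{aligned}\tag{1}
$$

*Strands.* A subtree with one vertex is covered by the first line of (1). So let $S$ be a subtree with $m$ leaves, $2\leq m\leq k$, and let $t$ be its vertex nearest the root. The *strands* of $S$ are the $m$ paths from $t$ to the leaves of $S$. (One of them is $\{t\}$ if $t$ is itself a leaf.) They are descending, and their union is $S$. Moreover,

$$\text{for every descending path } P,\text{ some strand contains } S\cap P. \tag{$\ast$}$$

Indeed, if $S\cap P$ is nonempty, it lies on the path from $t$ to the lowest vertex of $S\cap P$. That path can be continued downward in $S$ to a leaf of $S$.

*The numbering.* Take a strand containing $S\cap P_2$, and prolong it to a maximal path of $S$. This path joins two leaves of $S$ through $t$, so it is the union of two distinct strands $Q_1,Q_2$. For $j=3,\dots,m$ in turn, take a strand containing $S\cap P_j$ and call it $Q_j$. If it already has a number, let $Q_j$ be any unnumbered strand instead.

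Put $S_j:=Q_1\cup\dots\cup Q_j$. Then $S_2$ is a path and $S_m=S$. By construction $S\cap P_i\subseteq S_i$ for $2\leq i\leq m$, and hence

$$S\cap G_j\subseteq S_j\qquad(2\leq j\leq m).\tag{2}$$

*The sum.* As $Q_j\subseteq S$, (2) gives $Q_j\setminus S_{j-1}\subseteq Q_j\setminus G_{j-1}$ for $3\leq j\leq m$. Therefore

$$
f(S)=f(S_2)+\sum_{j=3}^m f(Q_j\setminus S_{j-1})\leq f(S_2)+\sum_{j=3}^m f(Q_j\setminus G_{j-1}).\tag{3}
$$

By (1), the right-hand side is at most

$$f(G_2)+\sum_{j=3}^m\bigl(f(G_j)-f(G_{j-1})\bigr)=f(G_m)\leq f(G_k).\qquad\blacksquare$$

**Proof of Corollary 4** The proof above uses the maximality of the choices only in (1). Both inequalities in (1) now hold with their left-hand sides multiplied by $\alpha$. Thus (3) gives $\alpha f(S)\leq f(G_k)$. ■

**Proof of Corollary 5** Let $c_i(j)$ be the maximum cost of a permitted selection with at most $j$ leaves in the $i$-th component. It is $0$ if $j\leq1$ or if the component has no edge. By Theorem 2, one greedy run per component provides all remaining values with $j\leq k$.

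The first path of a run is found in one bottom-up pass, which keeps at each vertex the two best downward continuations through distinct children. Each later step takes one traversal. All runs together therefore take $\mathcal O(kn)$ operations.

Let $M_i(b)$ be the maximum cost attainable with at most $b$ leaves in the first $i$ components. Costs and numbers of leaves add over components, so for $0\leq b\leq k$,

$$M_0(b)=0,\qquad M_i(b)=\max_{0\leq j\leq b}\bigl(M_{i-1}(b-j)+c_i(j)\bigr).$$

Computing the optimum $M_\beta(k)$ takes $\mathcal O(\beta k^2)$ operations, and the maximizing indices identify a subforest that attains it. ■

## References

Daniel P. Faith. Conservation evaluation and phylogenetic diversity. *Biological Conservation*, 61(1):1–10, 1992.

Darij Grinberg and Benjamin Liber. Positive greedoids from concave phylogenetic functions. *arXiv preprint arXiv:2612.02365*, 2026.

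Darij Grinberg and Fedor Petrov. A greedoid and a matroid inspired by Bhargava's $p$-orderings. *The Electronic Journal of Combinatorics*, 28(3):P3.6, 2021.

Vincent Moulton, Charles Semple, and Mike Steel. Optimizing phylogenetic diversity under constraints. *Journal of Theoretical Biology*, 246(1):186–194, 2007.

Fabio Pardi and Nick Goldman. Species choice for comparative genomics: Being greedy works. *PLoS Genetics*, 1(6):e71, 2005.

Jannik Schestag and Mathias Weller. Ultrametric network phylogenetic diversity and the greedy algorithm. *arXiv preprint arXiv:2612.04446*, 2026.

Mike Steel. Phylogenetic diversity and the greedy algorithm. *Systematic Biology*, 54(4):527–529, 2005.

Robin Vandaele, Yvan Saeys, and Tijl De Bie. Mining topological structure in graphs through forest representations. *Journal of Machine Learning Research*, 21:1–68, 2020.
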